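\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\hat}[1]{\widehat{#1}}

\title{Estimating VC dimension without calibration:\\ concentration and optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
McDonald, Shalizi and Schervish proved that a simulation estimate of the
Vapnik--Chervonenkis (VC) dimension $h^*$ concentrates around the truth,
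provided the simulation follows a prescribed curve exactly. That hypothesis
fails even for linear classifiers. We prove a concentration inequality that
does without it, and we determine how often a classifier must be trained to
estimate $h^*$. If $h^*$ random points are shattered with probability $\pi$,
exact recovery takes $2^{h^*}/\pi$ fits, up to factors polynomial in $h^*$ and
$\log(1/\pi)$. For $\pi\geq1/2$ we find the whole trade-off between accuracy
and cost, which turns exponential at a factor of two. In general,
polylogarithmically many fits locate $h^*$ within a factor of order
$\pi^{-1/h^*}$, and improving this order takes exponentially many. The lower
bounds hold for all adaptive procedures. Under the original hypothesis, we
reduce the cost of exact recovery from quadratic to logarithmic in the
dimension. Risk bounds follow.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

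A classifier is judged by its errors on future data, but is chosen by its
errors on past data. Let $\F$ be a class of functions from $\X$ to $\{0,1\}$,
and let $(X_i,Y_i)$, $i\leq n$, be independent examples with law $\mu$. The
risk and the empirical risk of $f\in\F$ are
\[
R(f)=\P_\mu(Y\neq f(X)),\qquad
\hat R_n(f)=\frac1n\sum_{i=1}^n I(Y_i\neq f(X_i)).
\]
The gap between them is governed by the number of points that $\F$ can label
freely.

\begin{definition}
The points $x_1,\ldots,x_d$ are \emph{shattered} if $(f(x_1),\ldots,f(x_d))$
takes all $2^d$ values as $f$ ranges over $\F$. The \emph{VC dimension} $h^*$
is the largest $d$ for which some $d$ points are shattered.
\end{definition}

We assume $1\leq h^*<\infty$ and the usual measurability conditions, and we
identify $f$ with the set $\{f=1\}$. There is an absolute constant $C_0$ such
that, for any points $x_i$ and independent fair signs $\sigma_i$,
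\begin{equation}
\label{eq:rad}
\E\max_{f\in\F}\sum_{i=1}^N\sigma_i(2f(x_i)-1)\leq C_0\sqrt{h^*N}
\end{equation}
(see \citep{Dudley,BM}). By symmetrization and McDiarmid's inequality, this
gives the standard risk bound
\begin{equation}
\label{eq:vc}
\P\Big(\sup_{f\in\F}|R(f)-\hat R_n(f)|>\rho(h^*)\Big)\leq\eta,\qquad
\rho(h):=C_0\sqrt{\frac hn}+\sqrt{\frac{\log(2/\eta)}{2n}}.
\end{equation}

Often $h^*$ is unknown. Vapnik, Levin and Le Cun \citep{VLL} proposed to
measure it by training on random labels and matching the results to a curve
$\Phi_h(n)$. McDonald, Shalizi and Schervish \citep{MSS} studied the least
squares match $\hat h_{\rm LS}\in[0,M]$, computed from $m$ replicates at each
of $k$ design points $n_\ell$. Their main theorem states that, for $h^*\leq M$
and $\delta$ above a threshold,
\begin{equation}
\label{eq:mss}
\P(|\hat h_{\rm LS}-h^*|>\delta)\leq
13\exp\Big\{-\frac{m\delta^2}{36864}\sum_{\ell=1}^k c_\ell^2\Big\}.
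\end{equation}
Here $c_\ell\geq0$ satisfies
$c_\ell|h-h'|\leq|\Phi_h(n_\ell)-\Phi_{h'}(n_\ell)|$ on $[0,M]$. The proof
assumes that the simulation at $n_\ell$ has mean exactly $\Phi_{h^*}(n_\ell)$.
We call this \emph{calibration} at $n_\ell$. The later consistency theorem of
Mpoudeu and Clarke \citep{MC} makes the same kind of assumption with another
curve. We show in Section~\ref{sec:estimation} that no class is calibrated at
every $n$, and that $\hat h_{\rm LS}$ can converge to nearly $2h^*$ for linear
classifiers.

Our bounds use instead a quantity that is defined for every class.

\begin{definition}
Let $\nu$ be the distribution from which the simulation draws its inputs. Write
$\pi_d$ for the probability that $d$ independent draws from $\nu$ are
shattered, with $\pi_0=1$, and put $\lambda=\pi_{h^*}^{1/h^*}$.
\end{definition}

We measure cost in \emph{fits}. A fit takes a finite labeled sample, with
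repetitions allowed, and returns an empirical risk minimizer from $\F$. Let
\[
\beta(d,h)=2^{-d}\sum_{j>h}\binom dj .
\]
Our first result concerns the estimator $\hat h$ of Algorithm~\ref{alg:main},
which tries $m$ random labelings on each of $k$ random input sequences.

\begin{theorem}
\label{thm:main}
For every $\F$ and $\nu$, all $k,m\geq1$, and every integer
$0\leq\delta\leq h^*$,
\[
\P(|\hat h-h^*|>\delta)\leq(1-\pi_{h^*-\delta})^k
+k\big(1-\beta(h^*+\delta+1,h^*)\big)^m .
\]
The first term bounds $\P(\hat h<h^*-\delta)$ and the second bounds
$\P(\hat h>h^*+\delta)$. The expected number of fits is at most
$km(2\log_2(h^*+1)+4)$.
\end{theorem}

Thus $\hat h$ recovers $h^*$ exactly, with exponentially small error
probability, as soon as $\pi_{h^*}>0$. This condition is mild. It holds if
$\nu$ has full support in $\R^p$ and the classifiers have the form
$I(g(x)>t)$, with $g$ continuous and $t$ a free threshold. Indeed, raising the
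thresholds slightly shows that a shattered set stays shattered under small
perturbations. Kernel machines and neural networks with continuous outputs and
finite VC dimension are therefore covered. If $\pi_{h^*}=1$, as for linear
classifiers when $\nu$ has a density, then $k=1$ gives
$h^*\leq\hat h\leq2h^*$ with probability at least $1-2^{-m}$, because
$\beta(2h+1,h)=1/2$.

The estimator is elementary, and one might hope to do much better by designing
the samples or inspecting the fitted classifiers. Our second result rules this
out. A \emph{procedure} knows $\X$ and $\nu$, but learns about $\F$ only
through fits. It may randomize, it may choose any samples adaptively, and it
sees each fitted classifier in full. It \emph{separates} two cases if it
identifies the right one with probability at least $2/3$, however ties between
minimizers are broken.

\begin{theorem}
\label{thm:lower}
\begin{enumerate}
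\item[(a)] Let $h\geq15$ and $0<\theta\leq1/6$. Separating $h^*=h$ from
$h^*=h+1$, over all problems with $\pi_{h^*}\geq\theta$, requires at least
$2^h/(864\,h^3\theta)$ fits.
\item[(b)] Let $1\leq h<d\leq2h+1$. Separating $h^*=h$ from $h^*=d$, over all
problems with $\pi_{h^*}\geq1/2$, requires at least $1/(3d^3\beta(d,h))$ fits.
\end{enumerate}
\end{theorem}

To compare this with Theorem~\ref{thm:main}, note that deciding whether
$\hat h\geq d$ takes one fit per labeling. With $k=\lceil2/\theta\rceil$ and
$m=\lceil\log(3k)/\beta(d,h)\rceil$, that test separates $h$ from $d$ in
\[
O\Big(\frac{\log(2/\theta)}{\theta\,\beta(d,h)}\Big)
\]
fits. Since $\beta(h+1,h)=2^{-h-1}$, both lower bounds are attained up to a
factor $O(h^3\log(2/\theta))$. In particular, for $\theta=1/2$ and a fixed
ratio $\alpha=d/h\in(1,2)$, the optimal cost is
\[
2^{\alpha(1-H(1/\alpha))h+O(\log h)},
\]
where $H$ is the binary entropy in bits. At $d=2h+1$ the cost is bounded.

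The probability $\pi_{h^*}$ can be exponentially small while its root $\lambda$
is not. For axis-parallel boxes and $\nu$ uniform on $[0,1]^p$, we have
$h^*=2p$, and $2p$ points are shattered when the coordinatewise minima and
maxima occur at different points. Hence $\pi_{2p}\geq(2p)!/(2p)^{2p}$ and
$\lambda\geq1/e$. Our third result says that $\lambda$ determines the accuracy
that can be had cheaply. The estimator $\check h$, defined in
\eqref{eq:check}, uses the same experiment as \citep{VLL}.

\begin{theorem}
\label{thm:cheap}
\begin{enumerate}
\item[(a)] If $\lambda>0$ and $2^k\geq81h^*/\lambda$, then $\check h$ uses $km$
fits and
\[
\P\Big(\frac{\lambda h^*}{900}\leq\check h\leq(C_0+1)^2h^*\Big)
\geq1-(k+1)\exp\Big\{-\frac{m\lambda h^*}{1800}\Big\}.
\]
\item[(b)] Let $A\geq2$ and $h\geq1$ be integers. Separating $h^*=h$ from
$h^*\geq Ah$, over all problems with $\lambda\geq1/(22A)$, requires at least
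$e^{h/5}/(12A^2h)$ fits.
\end{enumerate}
\end{theorem}

For a direct comparison with \eqref{eq:mss}, we also improve it under its own
hypothesis. The estimators $\bar h$ and $\tilde h$ are defined in
Section~\ref{sec:estimation}.

\begin{theorem}
\label{thm:cal}
\begin{enumerate}
\item[(a)] Suppose that $h^*\leq M$ and that calibration holds at
$n_1,\ldots,n_k$. Then $\bar h$, which uses the same data as
$\hat h_{\rm LS}$, satisfies for every $\delta>0$
\[
\P(|\bar h-h^*|>\delta)\leq2\exp\Big\{-m\delta^2\sum_{\ell=1}^k n_\ell c_\ell^2\Big\}.
\]
\item[(b)] Suppose that $h^*\geq2$ and that calibration holds at
$\lfloor h^*/2\rfloor$ and $\lfloor h^*/2\rfloor+1$. Then $\tilde h$ uses at
most $k(2\log_2(h^*+1)+5)$ fits in expectation, and
$\P(\tilde h\neq h^*)\leq2e^{-k/800}$.
\end{enumerate}
\end{theorem}

Because $0\leq\Phi\leq1$, we have $c_\ell\leq1/M$. So \eqref{eq:mss} is
uninformative for $\delta<1$ until the number of fits exceeds $36864M^2$.
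Part (b) needs $O(\log h^*)$ fits at any fixed confidence level, and no bound
$M$.

Finally, the estimates may replace $h^*$ in \eqref{eq:vc}.

\begin{corollary}
\label{cor:risk}
For every $\mu$, $\nu$, $k$, $m$ and every integer $0\leq\delta\leq h^*$,
\[
\P\Big(\sup_{f\in\F}|R(f)-\hat R_n(f)|>\rho(\hat h+\delta)\Big)
\leq\eta+(1-\pi_{h^*-\delta})^k .
\]
If $\lambda\geq\lambda_0>0$ and $2^k\geq81h^*/\lambda_0$, the same supremum
exceeds $\rho(900\check h/\lambda_0)$ with probability at most
$\eta+\exp\{-m\lambda_0h^*/1800\}$.
\end{corollary}

Algorithm~\ref{alg:main} combines two earlier ideas. Nechba, Mouhajir and
Sedjari \citep{NMS} sample point sets and fit all of their labelings. They give
neither an error bound for the resulting dimension nor a lower bound on cost.
At $\delta=0$ our algorithm does about the same work as theirs. The comparison
between VC dimension and the capacity to fit random labels goes back to Cover's
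counting argument \citep{Cover}, and is used by Ji and Psaltis \citep{JP}. Our
main contribution is the optimality theory in Theorems~\ref{thm:lower}
and~\ref{thm:cheap}. The hardness results of \citep{MR,Manurangsi} address a
different problem: they concern running time for an explicitly listed class and
rest on complexity conjectures. Roots of shattering probabilities appear in
Talagrand's work on Glivenko--Cantelli classes \citep{Talagrand}, and classes
that shatter all sets of a given size are studied in \citep{BFH}. Barvinok and
Samorodnitsky \citep{BS} use optimization against random vectors to estimate
the cardinality of a set family.

Section~\ref{sec:estimation} describes the estimators,
Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:discussion}
discusses limitations. Table~\ref{tab:notation} collects the notation.

\begin{table}[t]
\centering
\caption{Notation}
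\label{tab:notation}
\begin{tabular}{|cl|}
\hline
$h^*$ & VC dimension of $\F$\\
$\pi_d$ & probability that $d$ draws from $\nu$ are shattered\\
$\lambda$ & $\pi_{h^*}^{1/h^*}$\\
$\beta(d,h)$ & probability of more than $h$ heads in $d$ fair tosses\\
$\Err_N$ & least number of errors on $N$ randomly labeled draws from $\nu$\\
$Z_N$, $\zeta(N)$ & $N-2\Err_N$ and its mean\\
$\xi(n)$ & $\E|Z_{2n}|/(2n)$\\
$C_0$ & the absolute constant in \eqref{eq:rad}\\
$\hat h$, $\check h$ & estimators that need no calibration\\
$\bar h$, $\tilde h$ & estimators for the calibrated case\\
\hline
\end{tabular}
\end{table}

\section{Estimation}
\label{sec:estimation}

In all our simulations the inputs are drawn independently from $\nu$ and the
labels are independent fair coins. Algorithm~\ref{alg:main} records how long a
sequence of such examples can be fitted without error. The minimum over
labelings looks for a labeling that $\F$ cannot produce. The maximum over input
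sequences looks for a shattered set.

\begin{algorithm}[t]
\caption{Compute $\hat h$}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{$\ell=1,\ldots,k$}
\STATE Draw inputs $x_1,x_2,\ldots$ from $\nu$, as they are needed.
\FOR{$i=1,\ldots,m$}
\STATE Draw fresh labels $y_1,y_2,\ldots$ for these inputs.
\STATE By doubling and then bisection, find the largest $d\geq0$ such that
$(x_1,y_1),\ldots,(x_d,y_d)$ can be fitted without error. Call it $L_{\ell i}$.
\ENDFOR
\ENDFOR
\STATE Return $\hat h=\max_\ell\min_i L_{\ell i}$.
\end{algorithmic}
\end{algorithm}

The second estimator counts errors. Let $\Err_N$ be the least number of errors
made by a member of $\F$ on $N$ simulated examples. Put $Z_N=N-2\Err_N$ and
$\zeta(N)=\E Z_N$, so that $\zeta(N)\leq C_0\sqrt{h^*N}$ by \eqref{eq:rad}.
With $\bar Z_N$ the average of $m$ independent copies of $Z_N$, define
\begin{equation}
\label{eq:check}
\check h=\max_{N\in\{2,4,\ldots,2^k\}}\frac{\max\{\bar Z_N,0\}^2}{N}.
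\end{equation}

The experiment of \citep{VLL,MSS} draws $2n$ examples, flips half of the
labels, fits, and records the absolute difference between the error rates of
the two halves under the original labels. That difference equals $|1-e/n|$,
where $e$ is the number of errors in the fit. Flipped fair coins are still
fair, so a replicate has the law of $|1-\Err_{2n}/n|=|Z_{2n}|/(2n)$. Write
$\xi(n)$ for its mean and $\hat\xi(n)$ for the average of $m$ replicates.
Calibration at $n$ means $\xi(n)=\Phi_{h^*}(n)$. Here $\Phi_0(n)=0$,
$\Phi_h(n)=1$ for $h>2n$, and otherwise
\begin{equation}
\label{eq:phi}
\Phi_h(n)=\frac{a\,(1+\sqrt{1+a'u})}{u},\qquad u=\frac{n/h-a''}{1+\log(2n/h)}.
\end{equation}
The constants are $a=0.16$ and $a'=1.2$, and $a''$ is fixed by
$\Phi_{2n}(n)=1$.\footnote{This gives $a''=\frac12-2a-a^2a'=0.14928$. The value
is printed as $0.14927$ in \citep{MSS}.}

The estimator $\bar h$ is a minimizer over $h\in[0,M]$ of
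\[
\Big|\sum_{\ell=1}^k n_\ell c_\ell\big(\hat\xi(n_\ell)-\Phi_h(n_\ell)\big)\Big|.
\]
To compute $\tilde h$, run Algorithm~\ref{alg:main} with $m=1$ and set
$\tilde n=\lfloor\min_\ell L_{\ell1}/2\rfloor+1$. Then average $k$ fresh
replicates at the design point $\tilde n$, and return the
$h\in\{2\tilde n-2,2\tilde n-1\}$ for which $\Phi_h(\tilde n)$ is nearer to
this average.

Two calculations show why calibration has to be dropped. Both use the
Efron--Stein bound $\operatorname{Var}\Err_N\leq N/4$ \citep{BLM}. First,
\[
\xi(n)\leq\frac{C_0\sqrt{h^*}+1}{\sqrt{2n}},\qquad\text{whereas}\qquad
\Phi_{h^*}(n)\geq a\sqrt{\frac{a'h^*\log(2en/h^*)}{n}}\quad(2n\geq h^*).
\]
Every class therefore violates calibration for all large $n$. Second, take
affine classifiers on $\R^{h-1}$ and let $\nu$ have a density, so that $h^*=h$.
Cover's formula \citep{Cover} gives $\P(\Err_{2h}=0)=1/2$. A mean lies within
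one standard deviation of any median, so $\E\Err_{2h}\leq\sqrt{h/2}$ and
$\xi(h)\geq1-(2h)^{-1/2}$. But $\Phi_h(h)<0.73$. With the single design point
$n=h$ and $M\geq2h$, Lemma~\ref{lem:phi} below shows that
$\hat h_{\rm LS}\geq2h-8\sqrt h$ for all large $m$, almost surely.

\section{Proof of results}
\label{sec:proofs}

We prove the upper bounds first and the lower bounds afterwards. Besides
\eqref{eq:rad}, we use two standard facts. Sauer's lemma \citep{Sauer} says
that a class of VC dimension $h$ produces at most $\sum_{j\leq h}\binom dj$
labelings of $d$ points. McDiarmid's inequality \citep{BLM} concerns a function
of independent variables that changes by at most $b_i$ when the $i$th variable
changes. It exceeds its mean by $t$ or more with probability at most
$\exp\{-2t^2/\sum_ib_i^2\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the first $d$ inputs of some round $\ell$ are shattered, then
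$L_{\ell i}\geq d$ for all $i$. Hence $\P(\hat h<d)\leq(1-\pi_d)^k$. Take
$d=h^*-\delta$.

Given the inputs of round $\ell$, the $L_{\ell i}$ are independent. By Sauer's
lemma, each is at least $d$ with conditional probability at most
$1-\beta(d,h^*)$. Hence $\P(\hat h\geq d)\leq k(1-\beta(d,h^*))^m$. Take
$d=h^*+\delta+1$.

Finding $L=L_{\ell i}$ takes at most $2\log_2(L+1)+2$ fits. Moreover,
\[
\E(L+1)\leq\sum_{d\geq0}\big(1-\beta(d,h^*)\big)=2(h^*+1),
\]
because the sum is the expected waiting time for $h^*+1$ heads. Jensen's
inequality gives the bound on the cost.
\end{proof}

For Theorem~\ref{thm:cheap}(a) we must detect shattered sets that are too rare
to be sampled whole. The idea is to find part of one inside a larger sample. We
do this by rejection sampling, a device used similarly in the coupling lemma of
\citep{HRS}. An entropy calculation then shows that some sample size catches
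enough points.

\begin{lemma}
\label{lem:scale}
If $\lambda>0$ and $2^k\geq81h^*/\lambda$, then
$\zeta(N)\geq\sqrt{\lambda h^*N}/15$ for some $N\in\{2,4,\ldots,2^k\}$.
\end{lemma}

\begin{proof}
Put $d=h^*$. Let $(S_1,\ldots,S_d)$ have the law $\nu^d$ conditioned on being
shattered. Let $w_i$ be the conditional density of $S_i$ with respect to $\nu$,
given $S_1,\ldots,S_{i-1}$, and put
\[
W_i=w_i(S_i),\qquad \Psi(t)=\frac1d\sum_{i=1}^d\P(W_i\leq t).
\]
Almost surely $\prod_iW_i=1/\pi_d=\lambda^{-d}$. Also
$\P(W_i\leq t)=\E\int w_iI(w_i\leq t)\,d\nu\leq t$, so the negative part of
$\log W_i$ has mean at most $1$. It follows that
\begin{equation}
\label{eq:entropy}
\int_1^\infty\frac{1-\Psi(t)}{t}\,dt
=\frac1d\sum_{i=1}^d\E\max\{\log W_i,0\}\leq\log\frac e\lambda .
\end{equation}

We claim that, for every integer $B\geq1$,
\begin{equation}
\label{eq:couple}
\zeta(dB)\geq(1-e^{-1})\,d\,\Psi(B).
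\end{equation}
Split $dB$ independent draws from $\nu$ into $d$ blocks of size $B$. Suppose
that $S_1,\ldots,S_{i-1}$ have been constructed from the first $i-1$ blocks and
auxiliary randomness, and let $q=\int w_iI(w_i\leq B)\,d\nu\leq1$. Mark each
point $x$ of block $i$ independently with probability
$w_i(x)I(w_i(x)\leq B)/B$. Some point is marked with probability
$q'=1-(1-q/B)^B$, and
\[
(1-e^{-1})q\leq q'\leq q .
\]
If a point is marked, let $S_i$ be the first one. This case contributes the
subprobability density $(q'/q)w_iI(w_i\leq B)$, read as zero if $q=0$, which is
at most $w_i$. If no point is marked, draw $S_i$ from the normalized remainder
of $w_i$. Then $S_i$ has conditional density $w_i$, so the sequence we
construct has the required law and is almost surely shattered.

The $S_i$ taken from the blocks thus form a shattered subset of the sample.
Since $\E q=\P(W_i\leq B)$ at step $i$, its expected size is at least
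$(1-e^{-1})d\Psi(B)$. Now draw the labels, and choose a classifier that fits
this subset without looking at the other labels. It errs on each other point
with probability $1/2$. This proves \eqref{eq:couple}. In the same way,
ignoring the last label shows that $\zeta$ is nondecreasing.

Suppose that the lemma is false. Put $T=e^3/\lambda$ and let $1\leq t\leq T$.
Take $B=\lceil t\rceil$, and let $N$ be the power of two in $(dB,2dB]$. Then
$2\leq N\leq4dt\leq2^k$, so
\[
\Psi(t)^2\leq\frac{\zeta(N)^2}{(1-e^{-1})^2d^2}
\leq\frac{4\lambda t}{225(1-e^{-1})^2}\leq\frac{\lambda t}{22}\leq\frac tT .
\]
The integral in \eqref{eq:entropy} is then at least
$\int_1^T(1-\sqrt{t/T})\,dt/t>\log T-2=\log(e/\lambda)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cheap}(a)]
The average $\bar Z_N$ depends on $mN$ independent examples, and each changes
it by at most $2/m$. A deviation of $s\sqrt N$ from $\zeta(N)$ in a given
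direction therefore has probability at most $e^{-ms^2/2}$. Taking
$s=\sqrt{\lambda h^*}/30$ at the $N$ given by Lemma~\ref{lem:scale}, we get
\begin{equation}
\label{eq:checklow}
\P(\check h<\lambda h^*/900)\leq\exp\{-m\lambda h^*/1800\}.
\end{equation}
Taking $s=\sqrt{h^*}$ at all $k$ values of $N$ and using \eqref{eq:rad}, we get
$\P(\check h>(C_0+1)^2h^*)\leq ke^{-mh^*/2}$. Add the two bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
The function $\rho$ is increasing. If the supremum exceeds
$\rho(\hat h+\delta)$, then either it exceeds $\rho(h^*)$ or
$\hat h+\delta<h^*$. Apply \eqref{eq:vc} and Theorem~\ref{thm:main}. The second
claim follows in the same way from \eqref{eq:checklow}.
\end{proof}

The calibrated case needs one property of the curve.

\begin{lemma}
\label{lem:phi}
For $0<h<2n$, we have $\partial\Phi_h(n)/\partial h\geq1/(10n)$.
\end{lemma}

\begin{proof}
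Put $x=2n/h>1$ and $b=2a''=0.29856$. Solving \eqref{eq:phi} for $u$ gives
$u=2a/\Phi+a^2a'/\Phi^2$. Logarithmic differentiation then yields
\[
\kappa:=\frac{\partial\log\Phi}{\partial\log h}
=g(x)\,\frac{2\Phi+aa'}{2\Phi+2aa'},\qquad
g(x)=\frac b{x-b}+\frac{\log x}{1+\log x}.
\]
We have $g\leq1$ because $b(2+\log x)\leq b(1+x)\leq x$. The inequalities
$b/(x-b)\geq0.4/(2x-1)$ and $\log x\geq1-1/x$ give
$g\geq(x-0.6)/(2x-1)\geq0.4$. Hence $1/5\leq\kappa\leq1$. From $\kappa\leq1$
and $\Phi_{2n}(n)=1$ we obtain $\Phi_h(n)\geq h/(2n)$. So
$\partial\Phi/\partial h=\kappa\Phi/h\geq1/(10n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
(a) Let $D=\sum_\ell n_\ell c_\ell^2$, which we may assume is positive. Put
\[
\Gamma(h)=\sum_\ell n_\ell c_\ell\Phi_h(n_\ell),\qquad
\hat\Gamma=\sum_\ell n_\ell c_\ell\hat\xi(n_\ell).
\]
The function $\Gamma$ is continuous, and
$|\Gamma(h)-\Gamma(h')|\geq D|h-h'|$ because each summand is nondecreasing. The
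number $\Gamma(\bar h)$ is the projection of $\hat\Gamma$ on the interval
$\Gamma([0,M])$, which contains $\Gamma(h^*)=\E\hat\Gamma$. Hence
$D|\bar h-h^*|\leq|\hat\Gamma-\E\hat\Gamma|$. Each of the $2mn_\ell$ examples
at design point $n_\ell$ changes $\hat\Gamma$ by at most $c_\ell/m$. The
squares of these bounds sum to $2D/m$, and McDiarmid's inequality gives the
claim.

(b) Put $n_0=\lfloor h^*/2\rfloor\geq1$ and $n=n_0+1$. Calibration gives
$\xi(n_0)=1$. So for almost every choice of $2n_0$ inputs, every labeling has
$\Err_{2n_0}\in\{0,2n_0\}$. Some labeling has no errors, and changing one label
changes $\Err_{2n_0}$ by at most $1$. Thus no labeling has errors, and
$\pi_{2n_0}=1$.

Consequently $L_{\ell1}\geq2n_0$ and $\Err_{2n}\leq2$ almost surely. A
replicate at $n$ therefore equals $1-\Err_{2n}/n$ and lies in $[1-2/n,1]$. By
calibration and Lemma~\ref{lem:phi},
\[
\E\Err_{2n}=n\big(\Phi_{2n}(n)-\Phi_{h^*}(n)\big)\geq\frac{2n-h^*}{10}\geq\frac1{10}.
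\]
So $\P(L_{\ell1}<2n)=\P(\Err_{2n}>0)\geq1/20$, and
$\P(\tilde n\neq n)\leq e^{-k/20}$.

If $\tilde n=n$, then $h^*$ is one of the two candidates, and their values of
$\Phi$ differ by at least $1/(10n)$. The wrong one is chosen with probability
at most $\exp\{-2k(20n)^{-2}/(2/n)^2\}=e^{-k/800}$. The cost follows from
Theorem~\ref{thm:main}.
\end{proof}

We turn to the lower bounds. The hard problems have finite $\X$. They can be
placed in $\R^p$ by letting every classifier vanish outside a finite set. Fix
an order on all subsets of $\X$, and let each fit return the first minimizer in
the class. This rule has the following property.
\begin{quote}
$(*)$ If $\F\subseteq\F'$ and the answer for $\F'$ on a sample belongs to $\F$,
then it is also the answer for $\F$.
\end{quote}
In each proof we run a procedure that makes at most $Q$ fits on two nested
classes, with the same random seed. If it separates them, the two runs must
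differ with probability at least $1/3$. This remains true when the classes are
chosen at random, independently of the seed.

The key is that VC dimension can be lowered by deleting very few classifiers.
The deletion uses a Tur\'an system, obtained by the standard random
construction (see \citep{Sidorenko} for a survey).

\begin{lemma}
\label{lem:hide}
Let $1\leq h<d\leq2h+1$, and let $U$ have $d^2$ elements. There are a class
$\G$ on $U$ and a random subclass $\G'\subseteq\G$ such that
\begin{enumerate}
\item[(i)] $\G$ has VC dimension $d$ and shatters every $d$-element set;
\item[(ii)] $\G'$ always has VC dimension $h$ and shatters every $h$-element set;
\item[(iii)] $\P(g\notin\G')\leq d^3\beta(d,h)$ for every $g\in\G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=\lceil d/2\rceil$, $v=d-u-1$, $r=h-v$ and $s=h+1$. Then $v\geq0$,
$1\leq r\leq u$, $s-r=d-u$ and $u-r=d-s$. Call a subset of $U$ \emph{small} if
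it has at most $u$ elements, and \emph{large} if it omits at most $v$ elements.
Let $\G$ consist of all small and all large sets. Every labeling of $d=u+v+1$
points has at most $u$ ones or at most $v$ zeros. No labeling with $u+1$ ones
and $v+1$ zeros is produced. This proves (i).

Let $q=d^2$ and $\tau=\binom sr/\binom qr$. Draw
$T=\lceil\tau^{-1}s\log q\rceil$ independent uniform $r$-subsets of $U$. The
expected number of $s$-sets that contain none of them is at most
$\binom qse^{-T\tau}<1$. So there is a family of at most $T$ sets of size $r$
such that every $s$-set contains one. Apply a uniformly random permutation of
$U$ to this family, and call the resulting sets \emph{forbidden}. Since
$T\tau\leq2d\log d+1\leq d^2$, a given $r$-set is forbidden with probability at
most $T/\binom qr\leq d^2/\binom sr$.

Let $\G'$ consist of the large sets and of the small sets that contain no
forbidden set. Every labeling of $h=r+v$ points has at most $r-1$ ones or at
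most $v$ zeros, and so is produced by $\G'$. Given $s$ points, label a
forbidden subset $1$ and the other $v+1$ points $0$. No member of $\G'$
produces this labeling. This proves (ii).

Only small sets are deleted, and for a small set $g$,
\[
\P(g\notin\G')\leq d^2\,\frac{\binom ur}{\binom sr}
=d^2\,\frac{u!\,(d-u)!}{s!\,(d-s)!}
=d^2\,\frac{\binom d{h+1}}{\binom du}\leq d^3\beta(d,h).
\]
The last step uses $\binom du\geq2^d/d$, which holds for $d\geq2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with (b). Let $\nu$ be uniform on $U$. Up to $d$ draws from $\nu$ are
distinct with probability at least $1/2$, so both $\G$ and $\G'$ have
$\pi_{h^*}\geq1/2$. The run on $\G$ is independent of $\G'$. By $(*)$, the runs
agree unless one of its answers lies outside $\G'$. Hence
$1/3\leq Qd^3\beta(d,h)$.

For (a), we make the procedure search among many independent copies of this
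problem. Apply Lemma~\ref{lem:hide} with dimensions $h-1$ and $h$. The bound in
(iii) becomes $\gamma=h^32^{-h}$, and $\gamma\leq1/6$ because $h\geq15$. Let
$K=\lfloor1/(6\theta)\rfloor$, and let $\G'_1,\ldots,\G'_K$ be independent
copies of $\G'$. Form $\X$ by adding new points $z_1,\ldots,z_K$ to $U$. Let
$\nu$ spread mass $1/(h+1)$ evenly over the new points and the rest evenly over
$U$. Define
\[
\F_0=\G\cup\bigcup_{j=1}^K\big\{g\cup\{z_j\}:g\in\G'_j\big\},\qquad
\F_j=\F_0\cup\big\{g\cup\{z_j\}:g\in\G\big\}\quad(1\leq j\leq K).
\]

In any of these classes, a shattered set contains at most one new point, and
the traces on $U$ are exactly $\G$. If $\F_0$ shatters $S\cup\{z_j\}$ with
$S\subseteq U$, then $\G'_j$ shatters $S$, so $|S|\leq h-1$. Thus $\F_0$ has VC
dimension $h$, with
\[
\pi_h\geq\frac12\Big(\frac h{h+1}\Big)^h\geq\frac1{2e}\geq\theta .
\]
The class $\F_j$ shatters $S\cup\{z_j\}$ for every $h$-set $S\subseteq U$. Thus
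it has VC dimension $h+1$, with
\[
\pi_{h+1}\geq(h+1)\cdot\frac1{K(h+1)}\cdot\frac12\Big(\frac h{h+1}\Big)^h
\geq\frac1{2eK}\geq\theta .
\]

Put $t=\lfloor1/(6\gamma)\rfloor\geq1$. Suppose that the runs on $\F_0$ and
$\F_j$ differ. By $(*)$, at the first difference the answer for $\F_j$ is
$g\cup\{z_j\}$ with $g\notin\G'_j$. There are two cases.
\begin{itemize}
\item This answer is among the first $t$ answers containing $z_j$ in the run on
$\F_j$. The class $\F_j$ does not depend on $\G'_j$, so neither does that run.
This case therefore has probability at most $t\gamma$.
\item At least $t$ earlier answers contain $z_j$. These answers also occur in
the run on $\F_0$. Each answer contains at most one new point, so this case
occurs for at most $Q/t$ values of $j$.
\end{itemize}
Averaging over $j$ gives $1/3\leq t\gamma+Q/(Kt)$, and hence $Q\geq Kt/6$.
Finally, $K\geq1/(12\theta)$ and $t\geq1/(12\gamma)$.
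\end{proof}

The last proof goes in the opposite direction. It adds a shattered set that
fits are unlikely to reveal. The base class is an $\varepsilon$-net for
halfspaces, in the sense of Haussler and Welzl \citep{HW}.

\begin{proof}[Proof of Theorem~\ref{thm:cheap}(b)]
Put $d=Ah$, $B=4A$, $N=dB$ and $\varepsilon=N^22^{-h}$. Give $\{-1,1\}^N$ the
uniform measure. Open halfspaces in $\R^N$ have VC dimension $N+1$. By Sauer's
lemma, and since $N\geq16$, they cut out at most
$(e2^N/(N+1))^{N+1}\leq2^{N^2}$ subsets of the cube. A subset of measure
greater than $\varepsilon$ is missed by $2^h$ independent uniform vertices with
probability at most $e^{-N^2}$. We may therefore fix a set $V$ of at most $2^h$
vertices that meets every open halfspace of measure greater than $\varepsilon$.

Identify vertices with subsets of an $N$-element set $U$. Let $U'$ be a
disjoint set of $h$ points, and let $\nu$ spread mass $1/2$ evenly over each of
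$U$ and $U'$. Let $\F_0$ consist of $V$ and all subsets of $U'$. Split $U$ into
$d$ blocks of size $B$. Form a random subcube $C\subseteq\{-1,1\}^N$ by leaving
one uniformly chosen coordinate free in each block, and fixing all other
coordinates by independent fair signs. Put $\F_1=\F_0\cup C$. Break ties with
an order that lists $\F_0$ first.

Neither class shatters a set that meets both $U$ and $U'$. The class $\F_0$
shatters $U'$ and has at most $2^h+1$ traces on $U$. So its VC dimension is
$h$, and $\pi_h\geq h!/(2h)^h$ gives $\lambda\geq1/(2e)$. The class $\F_1$ has
some VC dimension $D\geq d$, attained within $U$. Here
$\pi_D\geq D!/(2N)^D$ gives $\lambda\geq d/(2eN)\geq1/(22A)$.

Fix a labeled sample. The number of errors made by a vertex $z$ is an affine
function of $z$. The vertices that make strictly fewer errors than every member
of $\F_0$ therefore form a set $P=\{z:\langle w,z\rangle>t\}$. This set misses
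$V$, so its measure is at most $\varepsilon$. The answers for $\F_0$ and $\F_1$
agree unless $C$ meets $P$.

Let $s_i$ be the sign of $w_i$, with $s_i=1$ if $w_i=0$. Let $z^*\in C$ be the
vertex whose free coordinates equal the corresponding $s_i$. If $C$ meets $P$,
then $z^*\in P$. With respect to the uniform measure, $z^*$ has density
\[
\prod_{\text{blocks }J}\Big(1+\frac1B\sum_{i\in J}s_iz_i\Big),
\]
whose second moment is $(1+1/B)^d\leq e^{h/4}$. By the Cauchy--Schwarz
inequality,
\[
\P(C\cap P\neq\emptyset)\leq\sqrt{\varepsilon e^{h/4}}\leq Ne^{-h/5}.
\]
The samples submitted in the run on $\F_0$ are independent of $C$. A union
bound over them gives $1/3\leq QNe^{-h/5}$, and $N=4A^2h$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The true VC dimension can be estimated by simulation, with exponential
concentration, and no curve needs to be assumed. The cost depends on how often
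random points are shattered. When they usually are, a factor of two is cheap
and any fixed smaller factor is exponentially expensive. In general the best
cheap factor is of order $1/\lambda$. Since \eqref{eq:vc} depends on
$\sqrt{h^*}$, a factor of two in the dimension widens the risk bound by at most
$\sqrt2$. Moreover, $m$ does not appear in the first bound of
Corollary~\ref{cor:risk}. Trying too few labelings makes that bound looser, but
does not lower its confidence.

There are three limitations. First, a numerical confidence level requires a
lower bound on $\pi_{h^*-\delta}$ or on $\lambda$. Letting $\theta\to0$ in
Theorem~\ref{thm:lower}(a) shows that, without some such information, no fixed
number of fits can guarantee exact recovery. Data-dependent bounds based on
maximal discrepancy or Rademacher complexity \citep{BBL,BM} avoid this need,
but apply only to the distribution at hand. Second, we assume that fits are
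exact minimizers. A training routine that sometimes misses a perfect fit can
make $\hat h$ too small. Third, the lower bounds are worst-case statements
about classes known only through fits, and particular families may be much
easier.

Theorem~\ref{thm:lower} determines the cost of exact recovery for small
$\theta$, and the cost of every accuracy up to a factor of two for
$\theta=1/2$. We have not determined the exact exponent when $\theta$ is
exponentially small and the permitted error is also a fixed fraction of $h^*$.
The best constants in Theorem~\ref{thm:cheap} also remain open.

\begin{thebibliography}{99}

\bibitem{BBL} P. L. Bartlett, S. Boucheron and G. Lugosi. Model selection and
error estimation. \emph{Machine Learning} 48, 2002.

\bibitem{BM} P. L. Bartlett and S. Mendelson. Rademacher and Gaussian
complexities: risk bounds and structural results. \emph{Journal of Machine
Learning Research} 3, 2002.

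\bibitem{BS} A. Barvinok and A. Samorodnitsky. The distance approach to
approximate combinatorial counting. arXiv:math/0005263, 2000.

\bibitem{BFH} E. Blais, R. Ferreira Pinto Jr. and N. Harms. VC dimension and
distribution-free sample-based testing. arXiv:2012.03923, 2020.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration
Inequalities}. Oxford University Press, 2013.

\bibitem{Cover} T. M. Cover. Geometrical and statistical properties of systems
of linear inequalities with applications in pattern recognition. \emph{IEEE
Transactions on Electronic Computers} 14, 1965.

\bibitem{Dudley} R. M. Dudley. Central limit theorems for empirical measures.
\emph{Annals of Probability} 6, 1978.

\bibitem{HRS} N. Haghtalab, T. Roughgarden and A. Shetty. Smoothed analysis
with adaptive adversaries. In \emph{FOCS}, 2021.

\bibitem{HW} D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range
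queries. \emph{Discrete and Computational Geometry} 2, 1987.

\bibitem{JP} C. Ji and D. Psaltis. The VC-dimension versus the statistical
capacity of multilayer networks. In \emph{Advances in Neural Information
Processing Systems}, pages 928--935, 1991.

\bibitem{Manurangsi} P. Manurangsi. Improved inapproximability of VC dimension
and Littlestone's dimension via (unbalanced) biclique. arXiv:2211.01443, 2022.

\bibitem{MR} P. Manurangsi and A. Rubinstein. Inapproximability of VC dimension
and Littlestone's dimension. arXiv:1705.09517, 2017.

\bibitem{MSS} D. J. McDonald, C. R. Shalizi and M. Schervish. Estimated VC
dimension for risk bounds. arXiv:1111.3404, 2011.

\bibitem{MC} M. Mpoudeu and B. Clarke. Model selection via the VC dimension.
arXiv:1808.05296, 2018.

\bibitem{NMS} M. Nechba, M. Mouhajir and Y. Sedjari. Computing the Vapnik
Chervonenkis dimension for non-discrete settings. arXiv:2308.10041, 2023.

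\bibitem{Sauer} N. Sauer. On the density of families of sets. \emph{Journal of
Combinatorial Theory, Series A} 13, 1972.

\bibitem{Sidorenko} A. Sidorenko. What we know and what we do not know about
Tur\'an numbers. \emph{Graphs and Combinatorics} 11, 1995.

\bibitem{Talagrand} M. Talagrand. The Glivenko--Cantelli problem. \emph{Annals
of Probability} 15, 1987.

\bibitem{VLL} V. Vapnik, E. Levin and Y. Le Cun. Measuring the VC-dimension of
a learning machine. \emph{Neural Computation} 6, 1994.

\end{thebibliography}

\end{document}
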